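# Minimax Rates for Witness Rank and Bellman Rank: Optimal PAC Bounds without a Correct Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Jiang, Krishnamurthy, Agarwal and Langford (2019) proved that a contextual decision process with horizon $H$, $K$ actions and witness rank $W$ at scale $\kappa$ can be learned from $\tilde O(H^3W^2K\log(|\mathcal M|/\delta)/(\kappa\epsilon)^2)$ trajectories, provided the class $\mathcal M$ contains the true model. Likelihood methods later saved a factor $HW$ under the same assumption. We show that, outside the regimes of very short horizons and very small classes, the minimax sample complexity is
$$\Theta\Big(\frac{H^2WK}{\kappa^2\epsilon^2}\log\frac{|\mathcal M|}{\delta}\Big),$$
with no logarithmic gap. The upper bound does not need the true model. It suffices that one candidate predicts the conditional means of the test functions, whose number may be infinite. Up to logarithmic factors, it even suffices that the candidate is right on average over the contexts visited. This last result settles the minimax rate for Bellman rank $d$ under $Q^\star$-realizability alone, improving the bound of OLIVE by a factor $Hd$. Finally, we show that the minimax regret for witness rank has order $T^{2/3}$, and that the same lower bound holds for Bellman rank.

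## 1 Introduction

Guarantees for exploration with rich observations combine two kinds of assumptions. A structural assumption limits the number of directions in which a hypothesis can be wrong. A realizability assumption says that some hypothesis is right. The witness rank of Sun et al. (2019) and the Bellman rank of Jiang et al. (2017) are the standard structural parameters for models and for value functions, respectively.

The known bounds suggest that weak realizability is expensive. Elimination algorithms only need a hypothesis that passes their tests on average, but their bounds scale as $H^3$ times the *square* of the rank. The best known bound for witness rank is $O(H^2WK\log|\mathcal M|/(\kappa\epsilon)^2)$, due to Agarwal and Zhang (2022). It is based on the likelihood, so it needs a model of the whole transition law. For Bellman rank, bounds linear in the rank assume Bellman completeness (Jin et al., 2021). We know of no matching lower bound in either setting. What is the optimal rate, and how much realizability does it require?

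Our answer is the following.

> *The optimal rate is linear in the rank and quadratic in the horizon. Reaching it requires neither a correct model nor Bellman completeness.*

We establish this through four results.

1. **A lower bound** (Theorem 1). Every algorithm needs $\Omega(H^2WK\log(|\mathcal M|/\delta)/(\kappa\epsilon)^2)$ trajectories, even if $\mathcal M$ contains the true model.
2. **A matching upper bound under a weaker assumption** (Theorem 2). We attain this rate up to an absolute constant when some model matches the environment on the test functions. The test class can be arbitrary and does not enter the bound.
3. **The same rate, up to logarithms, under realizability on average** (Theorem 3). In particular, $\tilde O(H^2dK\log(|\mathcal Q|/\delta)/\epsilon^2)$ trajectories suffice for a class $\mathcal Q\ni Q^\star$ of Bellman rank $d$ (Corollary 5). To our knowledge, the best previous bound under this assumption had $H^3d^2$ in place of $H^2d$.
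4. **The minimax regret** (Theorem 4). It has order $T^{2/3}$, so the PAC bounds cannot be upgraded to $\sqrt T$ regret without further assumptions.

The results are statistical: our algorithms enumerate the hypothesis class. The lower bounds need a horizon at least logarithmic, and a class at least polynomial, in the number of trajectories.

## 2 Preliminaries

We work in the setting of Sun et al. (2019), and the definitions in this section are theirs.

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown.

### 2.1 Basic Definitions

A contextual decision process has contexts in layers $\mathcal X_1,\dots,\mathcal X_{H+1}$ and a set $\mathcal A$ of $K$ actions. A *model* $M$ assigns to each $x\in\mathcal X_h$ and $a\in\mathcal A$ a distribution $M_{x,a}$ of a reward $r\ge0$ and a next context $x'\in\mathcal X_{h+1}$. In every model, the total reward from any context onward is at most $1$. The environment is a model $M^\star$.

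Episodes start at a fixed context $x_1$; a random start costs one extra layer. We take the contexts to be countable, only to avoid questions of measurability.

The value of a policy $\pi$ in the environment is $v^\pi$, and the optimal value is $v^\star$. We write $x_h\sim\pi$ for the context that $\pi$ reaches at layer $h$ *in the environment*. A mixture of policies draws one component at the start of an episode and follows it throughout.

### 2.2 Model Class and Witness Rank

The learner has a finite class $\mathcal M$ of models. Planning in $M$ gives optimal value functions $Q_M,V_M$, a deterministic greedy policy $\pi_M$, and a predicted value $v_M=V_M(x_1)$.

The learner also has a class $\mathcal F$ of test functions $f(x,a,r,x')$. Put $Mf(x,a)=\mathbb E_{(r,x')\sim M_{x,a}}f(x,a,r,x')$. The *witnessed model misfit* and the *average Bellman error* are
$$\mathcal W(M,M',h)=\sup_{f\in\mathcal F}\big|\mathbb E[(M'f-M^\star f)(x_h,a_h)]\big|,$$
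$$\mathcal E_B(M,M',h)=\mathbb E[Q_{M'}(x_h,a_h)-r_h-V_{M'}(x_{h+1})],$$
where $x_h\sim\pi_M$, $a_h=\pi_{M'}(x_h)$ and $(r_h,x_{h+1})\sim M^\star_{x_h,a_h}$.

**Assumption 1 (Bellman domination).** Every $f\in\mathcal F$ has $\|f\|_\infty\le2$, and $|\mathcal E_B|\le\mathcal W$.

The second condition holds whenever $\mathcal F$ contains the functions $r+V_M(x')$ for $M\in\mathcal M$.

**Definition 1 (Witness rank).** For $\kappa\in(0,1]$, the witness rank $\mathsf W_\kappa$ is the least $W\ge1$ such that, for each $h\in[H]$, some matrix $A_h$ of rank at most $W$ satisfies
$$\kappa\,\mathcal E_B(M,M',h)\le A_h(M,M')\le\mathcal W(M,M',h)\qquad\text{for all }M,M'\in\mathcal M.$$

The original definition also bounds the row norms of a factorization of $A_h$ by a parameter $\beta$. Our upper bounds do not use this condition, and our hard instances satisfy it with $\beta=1$.

## 3 How Many Trajectories Are Necessary?

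We begin with the rate that the algorithms will have to meet.

**Theorem 1.** Let $H,N$ and $W,K\ge2$ be positive integers, let $\kappa\in(0,1]$ and $\epsilon,\delta\in(0,1/20]$, and put
$$R=\frac{H^2WK}{\kappa^2\epsilon^2}\log\frac N\delta .\tag{1}$$
Suppose $H\ge8\log_2R$ and $N\ge R^4$. Then there is a class $\mathcal M$ of at most $N$ models for which the following hold with $\mathcal F=\{\pm(r+V_M):M\in\mathcal M\}$.

1. For every $M^\star\in\mathcal M$ we have $\mathsf W_\kappa\le W$. If $\kappa=1$, each matrix $\mathcal E_B(\cdot,\cdot,h)$ itself has rank at most $W$.
2. For every algorithm that uses at most $2^{-21}R$ trajectories, there is $M^\star\in\mathcal M$ on which its output $\hat\pi$ has $v^{\hat\pi}<v^\star-\epsilon$ with probability greater than $\delta$.

The output may be randomized and history dependent. The proof is in Appendix C.

In the construction, each model promises a gain of order $\epsilon$ behind a combination lock. The gain is spread over $\Theta(H)$ layers, so low witness rank only forces a hint of size about $\kappa\epsilon/H$ in each layer. An episode can look for a hint only once. It must guess which of about $WK$ places holds the hint, and the hint is hidden among $N^{\Omega(1)}$ fair coins.

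## 4 Realizability through Test Functions

Sun et al. assume $M^\star\in\mathcal M$. We use two weaker conditions.

**Assumption 2 (Moment realizability).** Some $M^\circ\in\mathcal M$ has $v_{M^\circ}\ge v^\star$ and $M^\circ f=M^\star f$ for all $f\in\mathcal F$.

If $r+V_{M^\circ}\in\mathcal F$, the condition on $v_{M^\circ}$ is automatic, because $Q_{M^\circ}$ then solves the Bellman optimality equation of the environment.

The hypotheses of Sun et al. imply Assumptions 1 and 2. Take $M^\circ=M^\star$ and add the functions $r+V_M$ to $\mathcal F$. This can only increase $\mathcal W$, so it cannot increase the witness rank.

**Example (Feature means).** Suppose the tests, including every $r+V_M$, are linear in a feature vector $\psi(r,x')$. Then Assumption 2 holds as soon as one model has the correct conditional mean of $\psi$. That model may give probability zero to every transition that actually occurs, in which case a likelihood method discards it after one sample.

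The second condition only concerns averages, and it makes sense for hypotheses that are not models. Let $\mathcal G$ be a finite set. Each $g\in\mathcal G$ comes with:

- a function $Q_g$ with values in $[0,1]$ that vanishes on layer $H+1$, together with its greedy policy $\pi_g$, its value function $V_g$, and $v_g=V_g(x_1)$;
- a list $\mathcal L_g$ of at most $\ell$ *residuals* $u(x,a,r,x')\in[-4,4]$, one of which is the Bellman residual $Q_g(x,a)-r-V_g(x')$.

Define $\mathcal E_B$ as before, and set
$$\mathcal W(g,g',h)=\max_{u\in\mathcal L_{g'}}\big|\mathbb E[u(x_h,a_h,r_h,x_{h+1})]\big|,\qquad x_h\sim\pi_g,\quad a_h=\pi_{g'}(x_h).$$
Then $|\mathcal E_B|\le\mathcal W$, and Definition 1 applies to $\mathcal G$.

**Assumption 3 (Average realizability).** Some $g^\circ\in\mathcal G$ has $v_{g^\circ}\ge v^\star$ and $\mathcal W(g,g^\circ,h)=0$ for all $g\in\mathcal G$ and $h\in[H]$.

**Example (Models).** For finite $\mathcal F$, let $\mathcal L_M$ consist of the Bellman residual and the functions $Mf-f$ for $f\in\mathcal F$. Under Assumption 1 this gives the misfit of Section 2.2, with $\ell=|\mathcal F|+1$. Assumption 3 allows $M^\circ f$ to be wrong at every context, provided the errors cancel under each roll-in.

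## 5 An Optimal Algorithm

Both upper bounds come from one update rule, used with two different scores. We describe the algorithm first and then state its guarantees.

### 5.1 Algorithm

Let $W\ge\mathsf W_\kappa$ be known, and put $D=H^2W/\kappa^2$. In the model-based case take $\mathcal G=\mathcal M$.

> **Algorithm 1.** Inputs: $\mathcal G,D,\epsilon,\delta$, and a scoring rule with parameter $B$.
>
> 1. Set $\gamma=\epsilon/(2BD)$ and $T=\lceil4BD\epsilon^{-2}\log(|\mathcal G|/\delta)\rceil$. Let $p_1$ be uniform on $\mathcal G$.
> 2. For $t=1,\dots,T$:
>    - Draw $g_t\sim p_t$ and, independently, a uniform $h_t\in[H]$.
>    - Collect the samples requested by the scoring rule and compute the score $y_t:\mathcal G\to\mathbb R$.
>    - With $\bar v_t=\sum_gp_t(g)v_g$, set $p_{t+1}(g)=p_t(g)\big(1+\gamma(v_g-\bar v_t)+y_t(g)\big)$.
> 3. Output the mixture $\hat\pi$ of the policies $\pi_g$ with weights $\bar p=\frac1T\sum_{t\le T}p_t$.

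Each *sample* costs one trajectory: follow $\pi_{g_t}$ to layer $h_t$, take a uniformly random action, and record that transition $z=(x,a,r,x')$. Both scores below have mean zero under $p_t$, so the update needs no normalization.

**Pairwise score** ($B=2^{12}K$). For each unordered pair $\{M,M'\}$ and each $(x,a)$, fix a test $f\in\mathcal F$ such that
$$\Delta_{M,M'}(x,a):=|Mf-M'f|(x,a)\ \ge\ \tfrac12\sup_{f'\in\mathcal F}|Mf'-M'f'|(x,a).\tag{2}$$
Collect one sample $z=(x,a,r,x')$. Using the test fixed for $\{M,M'\}$ and $(x,a)$, set
$$c(M,M';z)=\big(M'f(x,a)-f(z)\big)^2-\big(Mf(x,a)-f(z)\big)^2,$$
$$y_t(M)=2^{-9}\sum_{M'}p_t(M')\,c(M,M';z).$$
Thus each model is compared with its rivals on a test where they disagree nearly the most.

**Multiscale score** ($B=2^{11}$). Put
$$J=\lceil\log_4(3200D/\epsilon^2)\rceil,\qquad n_0=\lceil10K\log(2\ell\,4^J)\rceil,\qquad \tau_j=2^{2-j}.$$
Independently of everything else, choose scale $j\in[J]$ with probability $4^{-j}$. With the remaining probability, collect nothing and set $e_t\equiv0$. At scale $j$, collect $n=4^jn_0$ samples $z_1,\dots,z_n$ and compute
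$$\widehat{\mathcal W}(g)=\max_{u\in\mathcal L_g}\Big|\frac Kn\sum_{i=1}^n\mathbf 1\{a_i=\pi_g(x_i)\}\,u(z_i)\Big|,\qquad e_t(g)=\mathbf 1\{\widehat{\mathcal W}(g)\ge\tau_j/2\}.$$
The score is $y_t(g)=\frac18(\bar e_t-e_t(g))$, where $\bar e_t=\sum_gp_t(g)e_t(g)$.

The random scale is what removes a factor of the rank. Some instances have many roll-ins, each exposing a few hypotheses by a large margin. In others, a single roll-in exposes most hypotheses by a small margin. Elimination with one batch size pays for the number of roll-ins in the first case multiplied by the precision needed in the second. Here every scale receives the same expected budget.

### 5.2 Sample complexity results

Our main guarantee matches Theorem 1 up to an absolute constant.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, with $\mathcal F$ of any size, and $\mathsf W_\kappa\le W$. For $\epsilon,\delta\in(0,1)$, Algorithm 1 with the pairwise score uses
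$$\Big\lceil 2^{14}\,\frac{H^2WK}{\kappa^2\epsilon^2}\log\frac{|\mathcal M|}\delta\Big\rceil$$
trajectories, and $v^{\hat\pi}\ge v^\star-\epsilon$ with probability at least $1-\delta$.

The proof is in Appendix A.

**Comparison with earlier bounds.** Relative to Sun et al. (2019), Theorem 2 saves a factor $HW$ and all the hidden logarithms. When $M^\star\in\mathcal M$, its order for constant $\delta$ is that of Agarwal and Zhang (2022), which Theorem 1 shows to be optimal. The gain over their result is that the true model is no longer needed.

This also improves the bound when $M^\star\in\mathcal M$. Suppose $\mathcal F$ contains every $r+V_M$, and call two models equivalent if $Mf=M'f$ for all $f\in\mathcal F$. Keeping one model from each equivalence class preserves Assumptions 1 and 2 and does not increase the rank. So $|\mathcal M|$ can be replaced by the number of equivalence classes, which can be finite for infinite $\mathcal M$.

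**Extension to average realizability.** The pairwise score relies on $M^\circ$ being unbiased at each context. The multiscale score does not.

**Theorem 3.** Suppose Assumption 3 holds and $\mathsf W_\kappa\le W$. Let $\epsilon,\delta\in(0,1)$ and $\lambda=\log(2HW/(\kappa\epsilon))$. Run Algorithm 1 with the multiscale score and confidence parameter $\delta/2$. With probability at least $1-\delta$, it returns $\hat\pi$ with $v^{\hat\pi}\ge v^\star-\epsilon$ after
$$O\Big(\frac{H^2WK}{\kappa^2\epsilon^2}\,\lambda(\lambda+\log\ell)\,\log\frac{2|\mathcal G|}\delta\Big)$$
trajectories.

The proof is in Appendix B. For models, this bound contains the product $\log|\mathcal F|\cdot\log|\mathcal M|$, where the elimination bound of Sun et al. contains $HW\log(|\mathcal F||\mathcal M|)$. Up to factors of $\lambda$, ours is smaller unless both logarithms exceed $HW$.

**Returning a single policy.** Draw $\lceil\log_2(1/\delta)\rceil$ hypotheses from $\bar p$. If $\hat\pi$ is $\epsilon$-optimal, Markov's inequality shows that each drawn policy is $2\epsilon$-optimal with probability at least $1/2$. Estimate their values to within $\epsilon/2$ and keep the best. This gives a $3\epsilon$-optimal deterministic policy, at the cost of $O(\epsilon^{-2}\log^2(2/\delta))$ more trajectories and an additional failure probability $2\delta$.

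**Regret.** The regret over $T$ episodes is $Tv^\star$ minus the expected total reward. Exploring with Algorithm 1 and then committing to its output is optimal for this criterion too.

**Theorem 4.** Let $W,K\ge2$, $\kappa\in(0,1]$ and $\Gamma=H^2WK\log(N)/\kappa^2$. Suppose $T\ge8000\Gamma$, $H\ge8\log_2T$ and $N\ge T^4\ge 2$. Over problems with $M^\star\in\mathcal M$, $|\mathcal M|\le N$ and $\mathsf W_\kappa\le W$ that satisfy Assumption 1, the minimax regret is $\Theta(\Gamma^{1/3}T^{2/3})$. The hard instances also satisfy part 1 of Theorem 1.

The proof is in Appendix C.

## 6 Case Study on Low Bellman Rank

Let $\mathcal Q$ be a finite class of $[0,1]$-valued action-value functions. Its Bellman rank is the largest rank of the matrices $\mathcal E_B(\cdot,\cdot,h)$ (Jiang et al., 2017).

**Corollary 5.** Suppose $Q^\star\in\mathcal Q$ and the Bellman rank is at most $d$, where $d\ge1$. With probability at least $1-\delta$, Algorithm 1 with the multiscale score finds an $\epsilon$-optimal policy from
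$$O\Big(\frac{H^2dK}{\epsilon^2}\log^2\Big(\frac{2Hd}\epsilon\Big)\log\frac{2|\mathcal Q|}\delta\Big)$$
trajectories. In the parameter range of Theorem 1, this is optimal up to the squared logarithm.

*Proof.* Take $\mathcal G=\mathcal Q$, and let each list contain only the Bellman residual. Then $\ell=1$ and $\mathcal W=|\mathcal E_B|$, so the choice $A_h=\mathcal E_B(\cdot,\cdot,h)$ shows $\mathsf W_1\le d$. Assumption 3 holds with $g^\circ=Q^\star$, and Theorem 3 applies. For optimality, use Theorem 1 with $\kappa=1$, $W=d$ and $\mathcal Q=\{Q_M:M\in\mathcal M\}$. ∎

The corresponding bound for OLIVE is $\tilde O(H^3d^2K\log(|\mathcal Q|/\delta)/\epsilon^2)$. Our algorithm sees a context only through the numbers $Q(x,a)$, so it is model-free in the sense of Sun et al. (2019).

At equal rank and equal class size, model-based and model-free learning therefore have the same minimax rate up to logarithms. This is consistent with the exponential separation of Sun et al., whose examples have small witness rank and large Bellman rank.

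## 7 Related Work

Witness rank and the use of tests chosen for pairs of models come from Sun et al. (2019), who adapted the Scheffé tournament (Devroye and Lugosi, 2001). Agarwal and Zhang (2022) obtained the rate $H^2WK\log|\mathcal M|/(\kappa\epsilon)^2$ by posterior sampling with a realizable likelihood. Chen et al. (2022) also obtained a bound linear in the rank. Like our pairwise score, their method applies a squared loss to tests spliced across context-action pairs. Their bound includes the metric entropy of the spliced test class, and ours does not. Judging a model by its predictions of value functions goes back at least to Farahmand et al. (2017) and Grimm et al. (2020).

For Bellman rank without completeness, the elimination analyses of Jiang et al. (2017) and Du et al. (2021) are quadratic in the rank. Foster et al. (2023) and Liu et al. (2025) use online learning with batches of a fixed size to estimate squared average errors. These are the closest predecessors of the multiscale score.

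Dong et al. (2020) proved $\sqrt T$ regret for Bellman rank when $\mathcal Q$ is closed under concatenation across layers. Theorem 4, with $W=K=2$, $\kappa=1$ and $H,\log N=\Theta(\log T)$, shows that this assumption cannot be dropped.

Several of our tools are borrowed:

- The bonus for predicted value is due to Zhang (2022), and we combine it with decoupling as Agarwal and Zhang (2022) do. The underlying trace inequality was used by Russo and Van Roy (2016).
- The linear update is a form of Prod (Cesa-Bianchi et al., 2007). Self-play by one learner in an antisymmetric game appears in preference learning (Swamy et al., 2024).
- Dividing a budget equally among scales is the work investment strategy of Levin (1987).
- The lower bound uses a combination lock (Krishnamurthy et al., 2016) and the standard second-moment method for mixtures. Chen et al. (2023) combined a lock with costly revealing actions to prove a $T^{2/3}$ lower bound for POMDPs.

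## 8 Discussion

We determined the minimax sample complexity for witness rank up to a constant, and for Bellman rank up to a squared logarithm. In both cases the optimal rate is available under weak realizability.

We do not know whether the factors $\lambda$, or the product $\log\ell\cdot\log|\mathcal G|$, are necessary in Theorem 3. Our hard instances have low rank for the roll-ins of the class, which is what the definitions require, and we make no claim about other roll-ins. Families with more structure, such as low-rank MDPs, may admit better rates.

## References

- A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling: structural conditions and sample complexity. NeurIPS 2022. arXiv:2206.07659.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai. Lower bounds for learning in revealing POMDPs. ICML 2023.
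- Z. Chen, C. J. Li, A. Yuan, Q. Gu and M. I. Jordan. A general framework for sample-efficient function approximation in reinforcement learning. arXiv:2209.15634, 2022.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- K. Dong, J. Peng, Y. Wang and Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT 2020. arXiv:1909.02506.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang. Bilinear classes: a structural framework for provable generalization in RL. ICML 2021. arXiv:2103.10897.
- A. Farahmand, A. Barreto and D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS 2017.
- D. Foster, N. Golowich, J. Qian, A. Rakhlin and A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. NeurIPS 2023. arXiv:2211.14250.
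- C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. NeurIPS 2020.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017. arXiv:1610.09512.
- C. Jin, Q. Liu and S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS 2021. arXiv:2102.00815.
- A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. NeurIPS 2016.
- L. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.
- H. Liu, C.-Y. Wei and J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
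- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. COLT 2019. arXiv:1811.08540.
- G. Swamy, C. Dann, R. Kidambi, Z. S. Wu and A. Agarwal. A minimaximalist approach to reinforcement learning from human feedback. ICML 2024.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## Appendix A. Proof of Theorem 2

The first two lemmas serve both upper bounds. They use only $|\mathcal E_B|\le\mathcal W$ and $\mathsf W_\kappa\le W$. For a distribution $p$ on $\mathcal G$, define
$$\omega(p)^2=\frac1H\sum_{h=1}^H\sum_{g,g'}p(g)p(g')\,\mathcal W(g,g',h)^2 .$$
Write $\mathbb E_t$ for expectation given the first $t-1$ rounds.

**Lemma 6 (Decoupling).** For every $p$, we have $\sum_gp(g)(v_g-v^{\pi_g})\le\sqrt D\,\omega(p)$.

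*Proof.* Since $Q_g(x,\pi_g(x))=V_g(x)$, telescoping along a trajectory of $\pi_g$ gives
$$v_g-v^{\pi_g}=\sum_h\mathcal E_B(g,g,h)\le\kappa^{-1}\sum_hA_h(g,g).$$
We have $|A_h|\le\mathcal W$ entrywise, because $\mathcal W\ge A_h\ge\kappa\mathcal E_B\ge-\mathcal W$.

The matrix with entries $\sqrt{p(g)p(g')}A_h(g,g')$ has rank at most $W$. Its trace is at most its nuclear norm, which is at most $\sqrt W$ times its Frobenius norm. Hence
$$\sum_gp(g)A_h(g,g)\le\Big(W\sum_{g,g'}p(g)p(g')\,\mathcal W(g,g',h)^2\Big)^{1/2}.$$
By Cauchy–Schwarz, the right sides sum over $h$ to at most $H\sqrt W\,\omega(p)$. ∎

**Lemma 7 (From scores to values).** Let $B\ge16$ and $g^\circ\in\mathcal G$. Suppose that in every round $\|y_t\|_\infty\le1/4$, $\sum_gp_t(g)y_t(g)=0$, and
$$\mathbb E_t\big[y_t(g^\circ)-4y_t(g^\circ)^2\big]\ge\frac1B\Big(\omega(p_t)^2-\frac{\epsilon^2}{8D}\Big).\tag{3}$$
Then $v^{\hat\pi}\ge v_{g^\circ}-\epsilon$ with probability at least $1-\delta$.

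*Proof.* We have $D\ge1$ and $\gamma\le1/4$. The update factors therefore lie in $[1/2,3/2]$, and they have mean one under $p_t$. So every $p_t$ is a probability distribution with full support.

Put
$$Y_t=\gamma(v_{g^\circ}-\bar v_t)+y_t(g^\circ),\qquad b_t=\mathbb E_t[Y_t-2Y_t^2].$$
For $Y\ge-1/2$ we have $(1+Y)^{-1}\le1-Y+2Y^2$. Thus $\mathbb E_t[(1+Y_t)^{-1}]\le1-b_t\le e^{-b_t}$.

Since $p_{t+1}(g^\circ)=p_t(g^\circ)(1+Y_t)$, the process $\exp(\sum_{s<t}b_s)/p_t(g^\circ)$ is a nonnegative supermartingale starting at $|\mathcal G|$. By Markov's inequality and $p_{T+1}(g^\circ)\le1$, with probability at least $1-\delta$,
$$\sum_{t=1}^Tb_t\le\log(|\mathcal G|/\delta).\tag{4}$$

Next, $2Y_t^2\le4\gamma^2+4y_t(g^\circ)^2$ and $\epsilon^2/(8BD)=\gamma\epsilon/4$. So (3) gives
$$b_t\ge\gamma(v_{g^\circ}-\bar v_t)-4\gamma^2+\frac{\omega(p_t)^2}B-\frac{\gamma\epsilon}4 .$$
By Lemma 6 and the AM–GM inequality,
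$$\gamma\Big(\bar v_t-\sum_gp_t(g)v^{\pi_g}\Big)\le\gamma\sqrt D\,\omega(p_t)\le\frac{\omega(p_t)^2}B+\frac{\gamma^2BD}4 .$$
Combine the last two displays and divide by $\gamma$. Since $\gamma(4+BD/4)\le\gamma BD/2=\epsilon/4$, we get
$$v_{g^\circ}-\sum_gp_t(g)v^{\pi_g}\le\frac{b_t}\gamma+\frac\epsilon2 .$$
Average over $t$ and apply (4). The choice of $T$ gives $\log(|\mathcal G|/\delta)/(\gamma T)\le\epsilon/2$. ∎

**Lemma 8 (Pairwise score).** Under Assumptions 1 and 2, the pairwise score satisfies the conditions of Lemma 7 with $g^\circ=M^\circ$ and $B=2^{12}K$.

*Proof.* The test depends only on the unordered pair, so $c(M,M';z)=-c(M',M;z)$. Hence $y_t$ has mean zero under $p_t$. Each square in $c$ is at most $16$, so $|y_t|\le2^{-5}$.

Factor
$$c(M^\circ,M';z)=(M'f-M^\circ f)\big(M'f+M^\circ f-2f(z)\big),$$
and write $\Delta=\Delta_{M^\circ,M'}(x,a)$. This shows $|c(M^\circ,M';z)|\le8\Delta$.

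Given $(x,a)$, the test $f$ is fixed, and $f(z)$ has mean $M^\star f(x,a)=M^\circ f(x,a)$. So $c(M^\circ,M';z)$ has conditional mean $\Delta^2$. Applying Jensen's inequality to $y_t(M^\circ)^2$ gives
$$\mathbb E_t[y_t(M^\circ)-4y_t(M^\circ)^2]\ge(2^{-9}-4\cdot2^{-18}\cdot64)\sum_{M'}p_t(M')\,\mathbb E_t[\Delta_{M^\circ,M'}(x,a)^2].\tag{5}$$
The constant in (5) equals $2^{-10}$.

By Assumption 2 and (2),
$$\mathcal W(M,M',h)\le2\,\mathbb E_{x_h\sim\pi_M}[\Delta_{M^\circ,M'}(x_h,\pi_{M'}(x_h))].$$
Square this, apply Jensen's inequality, and bound one action by the sum over all actions:
$$\mathcal W(M,M',h)^2\le4K\,\mathbb E_{x_h\sim\pi_M,\ a\text{ uniform}}[\Delta_{M^\circ,M'}(x_h,a)^2].$$
Averaging over $M,M'\sim p_t$ and uniform $h$ shows that the sum in (5) is at least $\omega(p_t)^2/(4K)$. This proves (3). ∎

*Proof of Theorem 2.* By Lemmas 7 and 8, $v^{\hat\pi}\ge v_{M^\circ}-\epsilon\ge v^\star-\epsilon$ with probability at least $1-\delta$. Each of the $T$ rounds uses one trajectory, and $4BD=2^{14}H^2WK/\kappa^2$. ∎

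## Appendix B. Proof of Theorem 3

Put $\alpha=4^{-J}$, so that $400\alpha\le\epsilon^2/(8D)$.

**Lemma 9 (Deviation bound).** Condition on the past, on $(g_t,h_t)$, and on scale $j$ being chosen. For each fixed $g$, with probability at least $1-\alpha$,
$$|\widehat{\mathcal W}(g)-\mathcal W(g_t,g,h_t)|<\tau_j/2.$$

*Proof.* Fix $u\in\mathcal L_g$. The variables $K\mathbf 1\{a_i=\pi_g(x_i)\}u(z_i)$ are i.i.d. Their mean is the expectation of $u$ that appears in $\mathcal W(g_t,g,h_t)$. They have variance at most $16K$ and lie within $8K$ of their mean.

We have $n(\tau_j/2)^2=4n_0$ and $\tau_j/2\le1$. By Bernstein's inequality, the sample mean deviates by $\tau_j/2$ or more with probability at most
$$2\exp\Big(-\frac{4n_0}{32K+16K/3}\Big)\le2e^{-n_0/(10K)}\le\frac\alpha\ell .$$
A union bound over $\mathcal L_g$ finishes the proof. ∎

We never take a union bound over hypotheses or rounds. Lemma 7 tolerates occasional wrong flags.

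**Lemma 10 (Multiscale score).** Under Assumption 3, the multiscale score satisfies the conditions of Lemma 7 with $B=2^{11}$.

*Proof.* By construction, $y_t$ has mean zero under $p_t$ and $|y_t|\le1/8$. Write $e^\circ=e_t(g^\circ)$. Since $\bar e_t,e^\circ\in[0,1]$, we have $(\bar e_t-e^\circ)^2\le\bar e_t+e^\circ$, and so
$$y_t(g^\circ)-4y_t(g^\circ)^2\ge\frac{\bar e_t-e^\circ}8-\frac{\bar e_t+e^\circ}{16}=\frac{\bar e_t-3e^\circ}{16}.\tag{6}$$
Assumption 3 and Lemma 9 give $\mathbb E_t[e^\circ]\le\alpha$.

Lemma 9 also shows that, at scale $j$, a hypothesis with misfit greater than $\tau_j$ is flagged with probability at least $1-\alpha\ge1/2$. With $g,g'\sim p_t$ independent and $h$ uniform,
$$\mathbb E_t[\bar e_t]\ge\frac12\sum_{j=1}^J4^{-j}\Pr\big[\mathcal W(g,g',h)>\tau_j\big].$$
Every $w\in[0,4]$ satisfies
$$w^2\le16\alpha+64\sum_{j=1}^J4^{-j}\mathbf 1\{w>\tau_j\}.$$
Indeed, if $w\le\tau_J$ then $w^2\le16\alpha$. Otherwise the least $j$ with $w>\tau_j$ has $w^2\le4\tau_j^2=64\cdot4^{-j}$.

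It follows that $\mathbb E_t[\bar e_t]\ge(\omega(p_t)^2-16\alpha)/128$. Substituting in (6),
$$\mathbb E_t[y_t(g^\circ)-4y_t(g^\circ)^2]\ge2^{-11}\big(\omega(p_t)^2-400\alpha\big),$$
which implies (3). ∎

*Proof of Theorem 3.* Lemmas 7 and 10 give $v^{\hat\pi}\ge v^\star-\epsilon$ with probability at least $1-\delta/2$.

Let $X_t$ be the number of trajectories in round $t$ divided by $4^Jn_0$. The $X_t$ are i.i.d. in $[0,1]$ with mean $J4^{-J}$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_tX_t)\le\exp(2TJ4^{-J})$. By Markov's inequality, with probability at least $1-\delta/2$ the total number of trajectories is at most
$$n_0\big(2TJ+4^J\log(2/\delta)\big).$$
Now substitute $T=O(D\epsilon^{-2}\log(2|\mathcal G|/\delta))$, $4^J\le12800D/\epsilon^2$, $J=O(\lambda)$ and $n_0=O(K(\lambda+\log\ell))$. ∎

## Appendix C. Lower Bounds

Throughout, $W,K\ge2$, $\epsilon,\delta\in(0,1/20]$, and $R$ is given by (1). The construction uses an integer $L\ge2$, chosen later, with
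$$H\ge4L,\qquad 2^L\ge W,\qquad 2^LK\le\sqrt N.\tag{7}$$

### C.1 Model Class Construction

Set
$$m=H-2L,\qquad\rho=4\epsilon/m,\qquad b=8\kappa\rho,\qquad I=\lfloor\sqrt N\rfloor.$$
Then $m\ge H/2\ge4$, $\rho\le\epsilon$, $b\le\min\{2/5,\,64\kappa\epsilon/H\}$ and $I\ge N^{1/3}$.

Let $W_0$ be the largest power of two below $W$, so $W/2\le W_0\le W-1$. Split the *words* $\{0,1\}^L$ into $W_0$ groups of equal size. Write $w\sim s$ when $w$ and $s$ are in the same group.

The actions are $0,\dots,K-1$. Models are indexed by
$$\theta=(s,a,i)\in\Theta:=\{0,1\}^L\times[K-1]\times[I],$$
so there are at most $N$ of them. We call $s$ the *key*. Every context records its layer. The model $M_\theta$ has three stages.

1. **Entrance.** The first $L$ actions write a word $w$. Action $0$ writes the bit $0$, and any other action writes $1$. The context records the bits written so far. There is no reward.

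2. **Corridor.** The next $m$ layers have contexts $(w,k)$, where $k=m,\dots,1$ counts down.
   - Action $0$ *advances* and pays $\rho\mathbf 1\{w=s\}$. Advancing from $k=1$ pays an additional $3/8$ and leads to a sink.
   - An action $a'\ne0$ is a *probe*. It pays $k\rho/4$ and leads to the vault. The new context displays a vector $\sigma\in\{\pm1\}^\Theta$ with independent coordinates. All coordinates have mean zero, except that $\sigma_\theta$ has mean $b$ if $w\sim s$, $w\ne s$ and $a'=a$.

3. **Vault.** The next $L$ actions write a second word $w'$. The context records $\sigma$ and the bits written so far. The last of these actions pays $\mathbf 1\{w'=s\}(3+\sigma_\theta)/8$ and leads to the sink.

The sink pays nothing. All stages end by layer $2L+m=H$, and the total reward is at most $m\rho+1/2\le1$.

**Lemma 11 (Optimal policies).** In $M_\theta$ with $\theta=(s,a,i)$:

1. At $(s,k)$, the only optimal action is to advance.
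2. At $(w,k)$ with $w\ne s$, every optimal action is a probe. If also $w\sim s$, the only optimal action is $a$.
3. The optimal value is $3/8+4\epsilon$. After any entrance word $w\ne s$, the optimal value is at most $3/8+2\epsilon$.

*Proof.* The optimal value on entering the vault is $(3+\sigma_\theta)/8$. So probe $a'$ at $(w,k)$ has value
$$\tfrac38+\tfrac{k\rho}4+\kappa\rho\,\mathbf 1\{w\sim s,\ w\ne s,\ a'=a\}.$$
Induction on $k$ gives
$$V(s,k)=\tfrac38+k\rho,\qquad V(w,k)=\tfrac38+\tfrac{k\rho}4+\kappa\rho\,\mathbf 1\{w\sim s\}\quad(w\ne s).$$
In the first case, advancing beats every probe by $3k\rho/4$. In the second, the best probe beats advancing by at least $\rho/4$. For part 3, take $k=m$ and use $m\rho=4\epsilon$ and $\kappa\rho\le\epsilon$. ∎

**Lemma 12 (Rank).** Part 1 of Theorem 1 holds for this class.

*Proof.* Let the environment, the roll-in model and the evaluated model have indices $\theta^\star,\theta,\theta'$ and keys $s^\star,s,s'$. By Lemma 11, the roll-in writes $s$, advances through the whole corridor, and enters the sink. All models agree in the entrance and in the sink, so on those layers $\mathcal E_B=\mathcal W=0$ and we take $A_h=0$.

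On a corridor layer the context is $(s,k)$. If $\theta'=\theta^\star$, then $\mathcal E_B=0$. Otherwise $\sigma_{\theta'}$ always has mean zero in the environment, and Lemma 11 leaves three cases.

- If $s'=s$, the evaluated policy advances and predicts a payment $\rho$. So $\mathcal E_B=\rho\mathbf 1\{s\ne s^\star\}$.
- If $s'\ne s$ and $s'\sim s$, it probes and predicts that $\sigma_{\theta'}$ has mean $b$. So $\mathcal E_B=b/8=\kappa\rho$.
- If $s'\not\sim s$, it probes and predicts mean zero. So $\mathcal E_B=0$.

Define
$$A_h(\theta,\theta')=\kappa\rho\,\mathbf 1\{\theta'\ne\theta^\star\}\big(\mathbf 1\{s\sim s'\}-\mathbf 1\{s=s^\star\}\mathbf 1\{s'=s^\star\}\big).$$
This equals $\kappa\rho$ where $\mathcal E_B\in\{\kappa\rho,\rho\}$, and it vanishes where $\mathcal E_B=0$. Hence $\kappa\mathcal E_B\le A_h\le\mathcal E_B\le\mathcal W$, and $A_h=\mathcal E_B$ if $\kappa=1$.

Writing $\mathbf 1\{s\sim s'\}$ as a sum over groups factors $A_h$ in dimension $W_0+1\le W$. The rows of the two factors have norms at most $\sqrt2$ and $\sqrt2\kappa\rho$, whose product is at most $1$. ∎

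### C.2 Hardness of Finding the Key

Consider a learner that interacts with the environment and then names at most two words. Say that it *finds* a word if it names that word or ever writes it, in the entrance or in the vault.

**Lemma 13.** Suppose the learner always plays at most $2^L/8-1$ episodes and makes at most $2^{-21}R$ probes. Then in some $M_\theta$ it fails to find the key with probability greater than $\delta$.

*Proof.* The *type* of a probe is the pair consisting of the group of the entrance word and the action. There are $W_0(K-1)\ge WK/4$ types. Let
$$n=\Big\lfloor\frac{\max\{\log I,\log(1/\delta)\}}{4b^2}\Big\rfloor .$$
Then $n+1\ge\log(N/\delta)/(24b^2)$, and therefore
$$\frac{(n+1)W_0(K-1)}4\ge\frac R{24\cdot16\cdot64^2}\ge2^{-21}R.\tag{8}$$

*Step 1: a neglected key and action.* Let $E_{s,a}$ be the event that the learner does not find $s$ and makes at most $n$ probes of type (group of $s$, $a$).

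In any run, the learner finds at most $2^L/4$ words. By (8), it probes at most a quarter of the types more than $n$ times. The groups have equal size, so in every run $E_{s,a}$ holds for at least half of the pairs $(s,a)$.

Let $\mathbb P_0$ be the law of a run in the null environment, where all signs have mean zero and all payments that require the key are removed. By averaging, some pair $(s,a)$ has $\mathbb P_0(E_{s,a})\ge1/2$. Fix this pair and write $E=E_{s,a}$.

*Step 2: truncation.* For $i\in[I]$, let $\mathbb P_i$ differ from $\mathbb P_0$ in one respect: in the first $n$ probes of the fixed type, the coordinate $\sigma_{(s,a,i)}$ has mean $b$.

A run in $E$ never writes $s$ and has at most $n$ probes of that type. Each of its transitions therefore has the same probability under $\mathbb P_i$ as in $M_{(s,a,i)}$. So it suffices to show that $\mathbb P_i(E)>\delta$ for some $i$.

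Draw the vectors $\sigma^1,\dots,\sigma^n$ for these probes in advance, and include them in the probability space. Then
$$\Lambda_i:=\frac{d\mathbb P_i}{d\mathbb P_0}=\prod_{k=1}^n\big(1+b\,\sigma^k_{(s,a,i)}\big).$$
Under $\mathbb P_0$, the variables $\Lambda_1,\dots,\Lambda_I$ are independent, with
$$\mathbb E_0[\Lambda_i]=1,\qquad\mathbb E_0[\Lambda_i^2]=(1+b^2)^n,\qquad\mathbb E_0[\Lambda_i^{-1}]=(1-b^2)^{-n}.$$

*Step 3: the case $I\ge1/\delta$.* Here $nb^2\le\frac14\log I$ and $I\ge20$. Hence
$$\Big|\frac1I\sum_i\mathbb P_i(E)-\mathbb P_0(E)\Big|\le\operatorname{Var}_0\Big(\frac1I\sum_i\Lambda_i\Big)^{1/2}\le\Big(\frac{e^{nb^2}}I\Big)^{1/2}\le I^{-3/8}<\frac13 .$$
So some $i$ has $\mathbb P_i(E)>1/6>\delta$.

*Step 4: the case $I<1/\delta$.* Here $nb^2\le\frac14\log(1/\delta)$. By Cauchy–Schwarz, $\mathbb P_0(E)^2\le\mathbb P_1(E)\,\mathbb E_0[\Lambda_1^{-1}]$. Since $b^2\le1/2$ and $\delta<1/16$,
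$$\mathbb P_1(E)\ge\tfrac14(1-b^2)^n\ge\tfrac14e^{-2nb^2}\ge\tfrac14\sqrt\delta>\delta.\qquad∎$$

### C.3 Proof of Theorem 1

Take $L=\lceil\log_2R\rceil$. Since $R\ge\max\{16,2K,W\}$, we have
$$4L\le8\log_2R\le H,\qquad 2^L\ge W,\qquad 2^LK\le R^2\le\sqrt N.$$
So (7) holds, and part 1 is Lemma 12.

An algorithm with at most $2^{-21}R$ trajectories satisfies both limits of Lemma 13, because each episode contains at most one probe. The entrance is the same in all models, so the distribution of the entrance word under $\hat\pi$ does not depend on the environment. Let the algorithm name every word that has probability at least $1/2$ under this distribution. There are at most two.

By Lemma 13, in some $M_\theta$ the key is not named with probability greater than $\delta$. On that event, $\hat\pi$ writes a wrong entrance word with probability greater than $1/2$. By Lemma 11, a wrong word loses at least $2\epsilon$. Hence $v^{\hat\pi}<v^\star-\epsilon$. ∎

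### C.4 Proof of Theorem 4

Put $\epsilon=(\Gamma/T)^{1/3}\le1/20$, so that $\Gamma/\epsilon^2=\epsilon T=\Gamma^{1/3}T^{2/3}$.

*Upper bound.* Run the algorithm of Theorem 2 with accuracy $\epsilon$ and $\delta=1/T$, and play its output in any remaining episodes. Since $\log(NT)\le2\log N$, the regret is $O(\Gamma/\epsilon^2+\epsilon T+1)=O(\epsilon T)$.

*Lower bound.* Use the construction with this $\epsilon$, with $\delta=1/20$, and with $L=\lceil\log_2(16T)\rceil$. Since $T\ge8000\Gamma$, we have
$$L\le2\log_2T,\qquad 2^L\ge W,\qquad 2^LK\le32KT\le T^2\le\sqrt N.$$
So (7) holds and Lemma 12 applies. Also $T\le2^L/8-1$.

We have $R\ge\Gamma/\epsilon^2=\epsilon T$. Moreover $H>100$, so $R\ge1600H^2>2^{21}$. Therefore $q:=\lfloor2^{-21}R\rfloor$ satisfies $q\ge\max\{1,2^{-22}\epsilon T\}$.

Apply Lemma 13 to the learner stopped after episode $T$, or at the end of the episode containing its $q$-th probe if that comes first. In some $M_\theta$, with probability greater than $1/20$, the learner never writes the key before it is stopped.

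The regret equals the expected sum of the nonnegative gaps $V^\star(x)-Q^\star(x,a)$ over all steps of all episodes. Transitions within the entrance and within the vault are deterministic, so the gaps there telescope. They total at least $2\epsilon$ for a wrong entrance word, and $(3+\sigma_\theta)/8\ge1/4$ for a wrong vault word.

On the event above, the learner writes either $T$ wrong entrance words or $q$ wrong vault words. The regret is therefore at least
$$\tfrac1{20}\min\{2\epsilon T,\ q/4\}=\Omega(\Gamma^{1/3}T^{2/3}).\qquad∎$$
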